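# Systematic BCH-DFT Frames: Short Proofs for Tightness and Maximal Determinant, and a Counterexample on the Reconstruction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systematic discrete Fourier transform (DFT) frames were introduced by Vaezi and Labeau for distributed source coding. For an $(n,k)$ frame built on $k$ consecutive frequencies, their main results state that the frame is tight exactly when its systematic rows are equally spaced, and that the most evenly spaced rows are always best. We prove the first result from a single entry of a Gram matrix. Their argument for the second compares determinants. We prove the determinant statement with a secant-line inequality, which identifies all maximizers and minimizers. As a statement about the mean-squared error, ranked as in their paper by the trace of the inverse Gram matrix, the second result is false: for $n=2k+1$ and large $k$, no optimal frame has the asserted spacing. With the order of the gaps specified, it holds when $k$ divides $n$ and when $n$ is sufficiently large in terms of $k$.

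## I. Introduction

A frame represents a signal by more coefficients than its dimension, and the surplus protects the signal against noise and loss. The frames studied here are the Bose–Chaudhuri–Hocquenghem (BCH) DFT codes, whose codewords have length $n$ and occupy $k$ circularly consecutive frequencies. Any $k$ positions of a codeword can carry the message unchanged, and each choice of positions gives a *systematic* frame.

Vaezi and Labeau [1] introduced these frames for parity-based distributed source coding and asked which positions to use. Their answer has two parts.

- **Tightness** [1, Theorem 3, Corollary 2, and Section VII-A]. A systematic frame is tight if and only if $k\mid n$ and the positions are equally spaced.
- **Optimality** [1, Theorem 7]. The mean-squared error (MSE) is smallest when every gap between successive positions is $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$.

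For optimality, they replace the error by a determinant [1, Theorem 6] and compare products of sines as rows are moved one at a time. For tightness, they partition the generator matrix, apply Weyl's inequalities, and appeal to the optimality argument.

We prove the tightness theorem in full by looking only at the two closest systematic rows (Theorem 1). This also makes the strict eigenvalue bounds of [1] explicit. The criterion itself is familiar from the conditioning of Vandermonde matrices; see Berman and Feuer [2]. Testing orthogonality through the zeros of the Gram kernel is also standard [3, Lemma 1].

We then solve the determinant problem for all $2\le k<n$ (Theorem 2). The maximizers are the *maximally even* sets of Clough and Douthett [4]. This conclusion is a case of a theorem of Douthett and Krantz [5] on convex pair energies. The idea of treating $r$th neighbors separately for each $r$, which we use, goes back to Hubbard [6] and to Pokrovsky and Uimin [7]. The closest recent proof is that of Bushaw, Cody, and Leffler [8, Theorem 2.16]. It uses weak majorization, two transfer operations, a parity distinction, and the classification in [4]. Our proof needs none of these. Subtracting a secant line gives every term the same sign, and the classification follows from the equality case. A different secant gives the minimizers, for which the inequality also appears in [9, Lemma 2.6]. For Theorems 1 and 2, therefore, our contribution is the short route.

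The optimality theorem cannot be proved as stated in [1], because it is false. Its gap condition is not sufficient, as $(n,k)=(6,4)$ shows. Nor is it necessary: the determinant and the MSE can have different optimizers (Theorem 4). We prove a corrected MSE statement for $k\mid n$ (Corollary 1) and for $n$ large in terms of $k$ (Theorem 3). None of these proofs uses a lemma of [1].

Section II fixes the terminology, and Section III describes the frames and the two criteria. Tightness is settled in Section IV and applied to the MSE in Section V. Section VI treats the best and worst frames, and Section VII concludes. The counterexample is proved in the Appendix.

Throughout, $2\le k<n$, $\omega=e^{2\pi j/n}$, and rows are indexed by $\mathbb Z_n$. We write $(\cdot)^H$ for the conjugate transpose, $\operatorname{tr}$ for the trace, and
$$d(t)=|1-e^{2\pi jt/n}|=2|\sin(\pi t/n)|.$$

## II. Definitions and Preliminaries

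**Definition 1.** A *pattern* is a $k$-element set $S\subset\mathbb Z_n$. List the integers whose residues lie in $S$ as an increasing sequence $(s_i)_{i\in\mathbb Z}$, so that $s_{i+k}=s_i+n$. For $1\le r<k$, the *$r$-spans* of $S$ are the $k$ integers $s_{i+r}-s_i$, $0\le i<k$. The $1$-spans are called *gaps*.

The gaps add up to $n$, and each is counted in exactly $r$ of the $r$-spans. Hence
$$\sum_{i=0}^{k-1}(s_{i+r}-s_i)=rn. \tag{1}$$

**Definition 2.** A pattern is *maximally even* if it is a circular shift of
$$S^*=\{\lfloor in/k\rfloor:0\le i<k\}.$$

**Lemma 1.** *Let $f=\log d$ on $(0,n)$, and let $L$ be the affine function that agrees with $f$ at two integers $0<a<b<n$. Then $f>L$ on $(a,b)$. If $b=a+1$, then $f(t)\le L(t)-\pi^2/n^2$ at every other integer $t\in(0,n)$.*

*Proof.* The remainder of linear interpolation is $f(t)-L(t)=\frac12f''(\xi)(t-a)(t-b)$ for some $\xi\in(0,n)$. Here $f''(\xi)=-(\pi/n)^2/\sin^2(\pi\xi/n)\le-\pi^2/n^2$. The product $(t-a)(t-b)$ is negative in the first case and at least $2$ in the second. ∎

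## III. Systematic DFT Frames

### A. Construction

Row $x$ of the generator matrix $G$ of a real or complex $(n,k)$ BCH-DFT code has the form
$$k^{-1/2}\,\omega^{-\beta x}\,(1,\omega^x,\dots,\omega^{(k-1)x})\,U, \tag{2}$$
where the integer $\beta$ and the unitary matrix $U$ do not depend on $x$. In particular, $G^HG=\frac nkI$.

Let $G_S$ consist of the rows in a pattern $S$. Up to unitary factors and scaling, it is a Vandermonde matrix with distinct nodes, so it is invertible. The systematic frame is $G_{\rm sys}=GG_S^{-1}$. With $A_S=G_SG_S^H$, its frame operator is
$$G_{\rm sys}^HG_{\rm sys}=\tfrac nk A_S^{-1}. \tag{3}$$
The frame is *tight* if this operator is a multiple of $I$.

The $(x,y)$ entry of $A_S$ is $\frac1k\sum_{m=0}^{k-1}\omega^{(m-\beta)(x-y)}$. Thus a circular shift of $S$ preserves the spectrum, and
$$(A_S)_{xx}=1,\qquad |(A_S)_{xy}|=\frac{d(k(x-y))}{k\,d(x-y)}\quad(x\ne y). \tag{4}$$

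*Remark 1.* The assumption of consecutive frequencies cannot be dropped, contrary to [1, Remark 4]. With $n=4$ and frequencies $\{0,2\}$, the pattern $\{0,1\}$ gives a tight frame, while $G_{\{0,2\}}$ is singular.

### B. Optimality Condition

Put
$$T(S)=\operatorname{tr}A_S^{-1},\qquad D(S)=\det A_S.$$
By (3), a white message of variance $\sigma_x^2$ produces codewords of average variance $\sigma_x^2T(S)/k$. In the model of [1], the number of quantization levels is fixed, so the MSE of linear reconstruction grows with this variance. Patterns are accordingly ranked by $T$ [1, Sections IV-C and VII-A], and we call a pattern *MSE-optimal* if it minimizes $T$. The quantity examined in the proof of [1, Theorem 7] is $D$.

## IV. Main Result on the Extreme Eigenvalues

**Theorem 1.** *If all gaps of $S$ are equal, then $A_S=I$. Otherwise, with $g$ the smallest gap,*
$$\lambda_{\min}(A_S)\le1-\rho,\qquad\lambda_{\max}(A_S)\ge1+\rho,\qquad\rho=\frac{d(kg)}{k\,d(g)}>0.$$
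*Hence $G_{\rm sys}$ is tight if and only if $k\mid n$ and $S$ is equally spaced.*

*Proof.* If all gaps equal $n/k$, then $n\mid k(x-y)$ for all $x,y\in S$, and (4) gives $A_S=I$. Otherwise $0<kg<n$, so $\rho>0$. By (4), two rows at distance $g$ give a principal $2\times2$ submatrix of $A_S$ with eigenvalues $1\pm\rho$. These are Rayleigh quotients of $A_S$, so they lie between its extreme eigenvalues. The last assertion follows from (3). ∎

When $k\nmid n$, the gaps cannot all be equal. Every pattern then has $\lambda_{\min}<1<\lambda_{\max}$, which is [1, Theorem 3].

## V. Performance Analysis

The eigenvalues $\lambda_1,\dots,\lambda_k$ of $A_S$ are positive and, by (4), add up to $k$. Therefore
$$T(S)-k=\sum_{i=1}^k\frac{(\lambda_i-1)^2}{\lambda_i}. \tag{5}$$
Together with Theorem 1, this gives the following form of [1, Theorem 5].

**Corollary 1.** *We have $T(S)\ge k$, with equality exactly when $G_{\rm sys}$ is tight. If $k\mid n$, the MSE-optimal patterns are exactly the equally spaced ones.*

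## VI. Characterization of Systematic Frames

### A. The Best and Worst Frames for the Determinant

**Theorem 2.** *The maximizers of $D$ are exactly the maximally even patterns, and every other pattern satisfies*
$$\log D(S)\le\log D(S^*)-\pi^2/n^2. \tag{6}$$
*The minimizers of $D$ are exactly the circularly consecutive patterns.*

*Proof.* The Vandermonde formula gives $D(S)=k^{-k}\prod d(x-y)$, the product being over ordered pairs of distinct elements of $S$. Each pair is $(s_{i+r},s_i)$ modulo $n$ for exactly one choice of $0\le i<k$ and $1\le r<k$. By (1), the sum of an affine function over the $r$-spans does not depend on $S$. So, for any affine functions $L_1,\dots,L_{k-1}$,
$$\log D(S)=C+\sum_{r=1}^{k-1}\sum_{i=0}^{k-1}(f-L_r)(s_{i+r}-s_i), \tag{7}$$
where $C$ is independent of $S$.

For the maximum, let $L_r$ agree with $f$ at $q_r=\lfloor rn/k\rfloor$ and $q_r+1$, both of which lie in $(0,n)$. By Lemma 1, a term of (7) is zero if its span is $q_r$ or $q_r+1$, and is at most $-\pi^2/n^2$ otherwise. All terms vanish for $s_i=\lfloor in/k\rfloor$.

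Conversely, suppose that all terms vanish. The $r$-spans then lie in $\{q_r,q_r+1\}$ and have mean $rn/k$, so each differs from $rn/k$ by less than $1$. Reindex and shift $S$ so that $s_0=0$ and the periodic sequence $s_i-in/k$ is largest at $i=0$. Then $-1<s_r-rn/k\le0$ for $1\le r<k$, which means $S=S^*$.

For the minimum, let $L_r$ agree with $f$ at $r$ and $n-k+r$. Every $r$-span lies between these two numbers, so every term of (7) is nonnegative. All terms vanish for a consecutive pattern. Conversely, if they all vanish, each gap is $1$ or $n-k+1$, so the pattern is consecutive. ∎

In particular, a maximizer has $l=n-k\lfloor n/k\rfloor$ gaps of size $\lfloor n/k\rfloor+1$ and $k-l$ gaps of size $\lfloor n/k\rfloor$. This is the spacing in [1, Theorem 7]. Theorem 2 also determines the order of these gaps.

### B. The Best and Worst Frames for the MSE

Over all positive vectors $(\lambda_i)$ with sum $k$, the point $(1,\dots,1)$ both minimizes $\sum1/\lambda_i$ and maximizes $\prod\lambda_i$. This is the justification given for [1, Theorem 6]. When $k\nmid n$, however, no pattern attains that point. The two criteria still agree if some pattern comes close enough to it.

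**Theorem 3.** *For each $k$ there is an $n_0(k)$ such that, for $n\ge n_0(k)$, the MSE-optimal patterns are exactly the maximally even ones.*

*Proof.* The implied constants here depend only on $k$. For distinct $x,y\in S^*$, the integer $k(x-y)$ is within $k$ of a multiple of $n$, while $d(x-y)$ is bounded away from zero. Thus (4) gives $A_{S^*}=I+O(1/n)$, and (5) gives $T(S^*)-k=O(n^{-2})$.

Let $T(S)\le T(S^*)$. By (5) and $\lambda_i\le k$, the eigenvalues of $A_S$ are $1+O(1/n)$. Since $\lambda^{-1}-\lambda+2\log\lambda=O(|\lambda-1|^3)$ near $1$, summing over the eigenvalues yields
$$T(S)-k+2\log D(S)=O(n^{-3}).$$
The same holds for $S^*$. If $S$ were not maximally even, (6) would give $T(S)-T(S^*)\ge2\pi^2n^{-2}-O(n^{-3})>0$ for large $n$, a contradiction. Finally, all shifts of $S^*$ have the same value of $T$. ∎

In general the two criteria disagree. For $n=2k+1$, the gap condition of [1] allows only one pattern up to shifts, with one gap of $3$ and all others equal to $2$. Replacing three successive gaps $2,3,2$ by $3,1,3$ lowers the determinant. For large $k$, it also lowers the MSE.

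**Theorem 4.** *Let $n=2k+1$, and put*
$$S=\{1,3,5,\dots,2k-3,2k-1\},\qquad\tilde S=\{0,3,5,\dots,2k-3,2k\}.$$
*There is an absolute constant $c>0$ such that, for all sufficiently large $k$,*
$$T(\tilde S)\le T(S)-c\log n.$$
*For these $k$, no pattern whose gaps all lie in $\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ is MSE-optimal.*

*Proof.* See the Appendix. ∎

*Remark 2.* Consecutive patterns do maximize $T$, as expected in [1]. This follows from an inequality of Rietsch [10], which is used nowhere else in this paper. After a rotation of the variables, it states that
$$|s_\mu(z_1,\dots,z_k)|\le|s_\mu(1,\omega,\dots,\omega^{k-1})|$$
whenever the $z_i$ are distinct $n$th roots of unity and $s_\mu$ is the Schur polynomial of a partition with at most $k$ parts, each at most $n-k$.

To apply it, let $W=(\omega^{xm})_{x\in S,\,0\le m<n}$, and let $V$ consist of its first $k$ columns. Since $WW^H=nI$, we have $T(S)=\frac kn\sum_{i,m}|(V^{-1}W)_{im}|^2$. By Cramer's rule, each entry of $V^{-1}W$ is either identically zero or, up to sign, such a Schur polynomial in the nodes $\omega^x$. A consecutive pattern therefore maximizes every term.

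### C. Numerical Examples

The order of the gaps matters even in small frames. For $(n,k)=(6,4)$, two patterns satisfying the gap condition of [1] are listed below. Their two parity rows have inner products of modulus $\rho=0$ and $\rho=1/4$, respectively. From $G^HG=\frac32I$, the spectrum of $A_S$ is $\{\frac32,\frac32,\frac12+\rho,\frac12-\rho\}$.

| Pattern | Gaps | $T$ | $D$ |
|---|---|---|---|
| $\{0,1,3,4\}$ | $1,2,1,2$ | $16/3$ | $9/16$ |
| $\{0,1,2,4\}$ | $1,1,2,2$ | $20/3$ | $27/64$ |

Theorem 4, in contrast, is asymptotic, and we give no explicit threshold. For $(n,k)=(7,3)$, its two patterns still have $T(S)\approx3.40$ and $T(\tilde S)\approx5.70$.

## VII. Conclusions

For BCH-DFT frames, the closest pair of systematic rows decides tightness, and secant lines of $\log d$ decide the extreme determinants. Maximally even patterns always maximize the determinant. They minimize the MSE when $k\mid n$ or $n\ge n_0(k)$, but not when $n=2k+1$ with $k$ large. We have not determined the MSE-optimal patterns for general $(n,k)$.

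## VIII. Appendix

### Proof of Theorem 4

Let $n=2k+1$ be large. All implied constants are now absolute, and $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$.

Put $\delta(t)=d(t)/d(1)$. This function is even and $n$-periodic, and it satisfies $|\delta(t)-\delta(u)|\le\delta(t-u)$. For integers $|t|\le n/2$ we have $\frac2\pi|t|\le\delta(t)\le|t|$, and $\delta(t)\to|t|$ for fixed $t$ as $n\to\infty$. In particular,
$$\sum_{t\in\mathbb Z_n\setminus\{0\}}\delta(t)^{-2}=O(1). \tag{8}$$

The column of $G_{\rm sys}$ belonging to $s\in S$ is the codeword equal to $1$ at $s$ and to $0$ on the rest of $S$. By (2), (3), and Lagrange interpolation,
$$\frac nkT(S)=\sum_{s\in S}N_s,\qquad N_s=\sum_{x\in\mathbb Z_n}\ \prod_{u\in S\setminus\{s\}}\frac{\delta(x-u)^2}{\delta(s-u)^2}. \tag{9}$$
Set $E=\prod_{u\in S}\delta(u)^2$ and
$$p(x)=\frac1E\prod_{u\in S}\delta(x-u)^2,\qquad w(x)=\frac1E\prod_{u\in S\setminus\{x\}}\delta(x-u)^2.$$
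Thus $p=0$ on $S$, $p=w$ off $S$, and
$$N_s=1+\frac1{w(s)}\sum_{x\ne s}\frac{p(x)}{\delta(x-s)^2}. \tag{10}$$
Define $\tilde N_s,\tilde p,\tilde w$ from $\tilde S$ in the same way, keeping the same $E$. The analogues of (9) and (10) hold. Both patterns are invariant under the reflection $x\mapsto2k-x$.

**Step 1: The size of $w$.** We have $w(0)=1$ and
$$\frac{w(2m)}{w(2m-2)}=\frac{\delta(2m-1)^2}{\delta(2m)^2}\quad(1\le m\le k), \tag{11}$$
$$w(2m)\,w(2m+1)=\frac1{\delta(2m+1)^2}\quad(0\le m<k). \tag{12}$$
Equation (11) follows by cancelling common factors. In (12), the differences occurring in the two products run once through all residues except $0$ and $2m+1$. The product of $\delta^2$ over all nonzero residues is $E^2$, because $S$ and $-S$ partition them. This proves (12).

Now use (11) and $\delta(t-1)\delta(t+1)\le\delta(t)^2$, which holds for $2\le t\le n-2$ by concavity of $f$. As in the classical estimate of Wallis's product, $w(2m)\delta(2m+1)$ decreases from the value $1$ at $m=0$, while $w(2m)\delta(2m)$ increases from $1/\delta(2)\ge\frac12$ at $m=1$. Hence
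$$\frac1{2\delta(2m)}\le w(2m)\le\frac1{\delta(2m+1)}\qquad(1\le m<k).$$
With (12) and $w(1)=w(2k)=1$, this gives
$$w(x)\asymp1/\delta(x)\qquad(x\ne0). \tag{13}$$

**Step 2: The function $h=\tilde p-p$ has negative sum.** For $2\le x\le2k-2$ we have $\tilde w(x)=R(x)^2w(x)$, where the product-to-sum formula gives
$$R(x)=\frac{\delta(x)\delta(x+1)}{\delta(x-1)\delta(x+2)}=1+\frac{\delta(2)}{\delta(x-1)\delta(x+2)}>1. \tag{14}$$
The values of $h$ are as follows:

- $h(0)=h(2k)=-1$;
- $h(1)=h(2k-1)=\delta(2)^2/\delta(3)^2$;
- $h(x)=w(x)\,(R(x)^2-1)$ for even $x$ with $2\le x\le2k-2$;
- $h=0$ on $S\cap\tilde S$.

By (13) and (14),
$$h(x)=O(\delta(x)^{-3})\qquad(x\ne0). \tag{15}$$
Put $\gamma_n=\sum_xh(x)$. Reflection symmetry, (11), and dominated convergence give
$$\lim_{n\to\infty}\frac{\gamma_n}2=-1+\frac49+\sum_{m\ge1}a_m^2\big((1+b_m)^2-1\big),$$
where
$$a_m=\prod_{i=1}^m\frac{2i-1}{2i},\qquad b_m=\frac1{(2m-1)(m+1)}.$$
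The term $m=1$ equals $5/16$. For $m\ge2$ we have $a_m^2\le9/64$ and $(1+b_m)^2-1\le3b_m\le3/(2m^2)$. Since $\sum_{m\ge2}m^{-2}<1$, the limit is at most
$$-\frac59+\frac5{16}+\frac{27}{128}=-\frac{37}{1152}<-\frac1{32}.$$
Thus $\gamma_n\le-1/16$ for large $n$.

**Step 3: The common columns.** Let $s\in S\cap\tilde S=\{3,5,\dots,2k-3\}$. By (14), $\tilde w(s)\ge w(s)$, so (10) gives
$$\tilde N_s-N_s\le\frac1{w(s)}\sum_{x\ne s}\frac{h(x)}{\delta(x-s)^2}. \tag{16}$$
We claim that
$$\sum_{x\ne s}h(x)\left(\frac1{\delta(x-s)^2}-\frac1{\delta(s)^2}\right)=O(\delta(s)^{-3}). \tag{17}$$
The term $x=0$ vanishes. If $0<\delta(x)\le\delta(s)/2$, the bracket is $O(\delta(x)\delta(s)^{-3})$, so by (15) the term is $O(\delta(s)^{-3}\delta(x)^{-2})$. If $\delta(x)>\delta(s)/2$, then (15) bounds the term by
$$O\big(\delta(s)^{-3}\,[\delta(x-s)^{-2}+\delta(x)^{-2}]\big).$$
Summing with (8) proves (17).

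Because $h(s)=0$, the sum in (16) is therefore $\gamma_n\delta(s)^{-2}+O(\delta(s)^{-3})$. By (13) and Step 2, there is an absolute constant $c_1>0$ such that
$$\tilde N_s-N_s\le-\frac{c_1}{\delta(s)}+O(\delta(s)^{-2}). \tag{18}$$

**Step 4: Summation.** The two new columns have bounded norm. Indeed, $\tilde w(0)=\delta(2)^{-2}\ge\frac14$ and $\tilde p=p+h=O(1)$, so (8) and (10) give $\tilde N_0=\tilde N_{2k}=O(1)$. The two removed columns have $N_1,N_{2k-1}\ge0$. From (8), (9), (18), and $\delta(s)\le s$, we obtain
$$\frac nk\big(T(\tilde S)-T(S)\big)\le-c_1\sum_{s\in\{3,5,\dots,2k-3\}}\frac1s+O(1)=-\frac{c_1}2\log n+O(1).$$
Since $n/k\le3$, the stated inequality follows.

Finally, $k$ gaps from $\{2,3\}$ that add up to $2k+1$ include exactly one $3$. Every pattern with such gaps is thus a shift of $S$, and none is MSE-optimal. ∎
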